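# A SHORT CONVERGENCE PROOF FOR THE BUNDLE TRUST REGION METHOD IN THE CONVEX CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schramm and Zowe proved that their bundle trust region (BT) algorithm, applied to a finite convex function on $\mathbb R^n$, drives the function values to the infimum, and that the iterates converge to a minimizer whenever one exists. We give a short, self-contained proof under the same assumptions. The estimates are classical. They are ordered so that a single chain of inequalities replaces the usual distinction of cases and the asymptotic analysis of the null steps. Like the original, the proof uses the rule that an inner iteration which has once passed the descent test ends with a serious step. A one-dimensional example shows that the theorem is false without this rule.

**Key words.** nondifferentiable optimization, bundle methods, convergence analysis

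**AMS(MOS) subject classifications.** 90C25, 65K05

## 1. Introduction and idea of the proof

We consider the problem

$$\text{minimize } f(x),\quad\text{where } f:\mathbb R^n\to\mathbb R \text{ is convex.}\tag{1.1}$$

An oracle returns $f(x)$ and one subgradient $g\in\partial f(x)$ at any given $x$. The set $X^*$ of minimizers may be empty, and $f$ may be unbounded below. From convex analysis we need only the following [11, Cor. 10.1.1, Thms. 23.4 and 24.7]:

$$f \text{ is continuous, } \partial f(x)\neq\emptyset \text{ for all } x, \text{ and } \partial f \text{ is bounded on bounded sets.}\tag{1.2}$$

The BT-algorithm of Schramm and Zowe [13] is a proximal bundle method with bounded storage, whose stepsize $t_k$ is adjusted in an inner iteration. Their main result [13, Thms. 2.10 and 2.11] says that, unless the algorithm stops at a minimizer,

$$f(x_k)\to\inf f,\quad\text{and } x_k \text{ converges to a point of } X^* \text{ if } X^*\ne\emptyset.\tag{1.3}$$

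Our aim is a simpler proof of (1.3). We do not treat the nonconvex variant of the algorithm, or its finite termination for piecewise linear $f$.

**1.1. Earlier proofs.** The analysis in [13] builds on that of Kiwiel [6], [7]; a related method is analyzed in [8]. After three lemmas on boundedness and convergence, it derives optimality separately in three situations: the $t_k$ cluster at $0$; there are infinitely many Serious Steps; there are finitely many.

More compact treatments of proximal bundle methods are given by Correa and Lemaréchal [1], Hiriart-Urruty and Lemaréchal [5, Chap. XV], and Ruszczyński [12, §7.4]. They assume that $t_k$ is constant or does not decay too fast, which the BT-algorithm does not prescribe. The shortest route to (1.3) that we know from the literature combines one of them with [13, Prop. 2.7], and so retains all three situations.

Most of the work lies in the last situation, where two techniques are in use. The first optimizes a convex combination of two cuts and evaluates the resulting recursion [2], [3], [7], [13]. The second shows that consecutive trial points approach each other, and deduces that the model error tends to zero [1], [5], [10].

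**1.2. Idea of the proof.** We assume at the outset that (1.3) fails for the function values. Then the iterates are bounded and the optimality measure of the algorithm stays away from $0$. Hence so does $t_k$, and hence so does the predicted decrease.

From here on no limit has to be identified. Each Serious Step lowers $f$ by a fixed amount, so eventually there are only Null Steps. Each of these lowers a nonnegative quantity by a fixed amount, which is absurd. To see the latter we test the dual subproblem at one point, with a weight $\lambda$ that is the same for all $k$. The weight need not be optimized, no recursion has to be solved, and the trial points need not be compared.

The simplification lies in this arrangement, and the individual estimates are not new:

- Lemma 2.2 is the distance estimate of [7] and [13, Lemma 2.4], in a telescoped form as in [12].
- Lemma 2.3 and step (i) of Proposition 2.4 use the mechanisms of [13, Lemma 2.6 and Prop. 2.7].
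- The test point in step (iii) is Kiwiel's [6]. It can be read as a Frank–Wolfe step [4].
- The unscaled optimal value of the subproblem is the usual measure of progress in [1], [2], [5]. The scaled value used in [13] causes extra terms when $t_k$ varies.
- The closest precedent for turning a lower bound on the predicted decrease into uniform progress is the complexity analysis of Kiwiel [9] and of Du and Ruszczyński [3, Lemma 10]. In [3] the stepsize is constant and the bound comes from a positive stopping tolerance.

Sections 2.1–2.3 state the algorithm and show that it is well defined. The proof of (1.3) is §2.4, and §3 contains the example. No result of [13] is used. The norm $\|\cdot\|$ is Euclidean.

## 2. The BT-algorithm and its convergence

**2.1. Cuts and the subproblem.** Call $(g,\alpha)\in\mathbb R^n\times\mathbb R$ a *cut* at the iterate $x_k$ if

$$g^T(x-x_k)\le f(x)-f(x_k)+\alpha\quad\text{for all } x.\tag{2.1}$$

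Then $\alpha\ge0$, and $\alpha=0$ implies $g\in\partial f(x_k)$. Convex combinations of cuts are cuts. Each $g\in\partial f(y)$ gives a cut whose second component is

$$\alpha(x_k,y):=f(x_k)-f(y)-g^T(x_k-y).\tag{2.2}$$

The *bundle* at $x_k$ is a nonempty finite set of cuts, with convex hull $B_k$. For $t>0$ let

$$(z(t),\sigma(t))\ \text{ minimize }\ q_t(z,\sigma):=\tfrac t2\|z\|^2+\sigma\ \text{ over } B_k.\tag{2.3}$$

The minimizer is unique, since strict convexity determines $z$ and the minimal value then determines $\sigma$. By uniqueness and the compactness of $B_k$, it is continuous in $t$. The step, the trial point, and the predicted decrease are

$$d(t):=-tz(t),\qquad y(t):=x_k+d(t),\qquad \delta(t):=t\|z(t)\|^2+\sigma(t).\tag{2.4}$$

*Remark.* Problem (2.3) is the dual subproblem [13, (2.16)] multiplied by $t$. The pair $(-\delta(t),d(t))$ is the solution of the primal subproblem

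$$\min\{v+\tfrac1{2t}\|d\|^2\mid v\ge g^Td-\alpha\ \text{ for all } (g,\alpha)\in B_k\}.$$

Indeed, the optimality condition for (2.3) says that this pair is feasible, and its value is $-\min q_t$. Any feasible $(v,d)$ satisfies $v\ge z(t)^Td-\sigma(t)$, and so has value at least $-\min q_t+\|d-d(t)\|^2/(2t)$.

**2.2. The inner iteration.** Fix $T>0$, $t_0\in(0,T]$, $0<m_1<m_2<1$, $0<m_3<1$, and $\nu>0$. As in [13, §2.4], the stopping tolerance is $0$. We write $t_k,z_k,\sigma_k,d_k,\delta_k$ for the values at the last trial of iteration $k$, and put

$$e_k:=\|z_k\|+\sigma_k .$$

For $k=0$ we set $(z_0,\sigma_0):=(g_1,0)$, where $g_1\in\partial f(x_1)$. A trial value $t$, with the oracle's $g\in\partial f(y(t))$, is judged by three tests:

- **SS**(i): $f(x_k)-f(y(t))>m_1\delta(t)$;
- **SS**(ii): $g^Td(t)\ge-m_2\delta(t)$ or $t\ge T-\nu$;
- **NS**(ii): $\alpha(x_k,y(t))\le m_3\sigma_{k-1}$ or $|f(x_k)-f(y(t))|\le e_{k-1}$.

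The labels are those of [13], where **NS**(i) denotes the negation of **SS**(i).

**(2.5) Inner iteration.** Start with $t:=t_{k-1}$, $l:=0$, $u:=T$.

1. Solve (2.3). If $z(t)=0$ and $\sigma(t)=0$, stop: $x_k\in X^*$ by (2.1). Otherwise call the oracle at $y(t)$.
2. Take the branch that applies.
   - (a) If **SS**(i) and **SS**(ii) hold, exit with a **Serious Step**, $x_{k+1}:=y(t)$.
   - (b) If **SS**(i) holds and **SS**(ii) fails, set $l:=t$.
   - (c) If **SS**(i) fails, $l=0$, and **NS**(ii) holds, exit with a **Null Step**, $x_{k+1}:=x_k$.
   - (d) Otherwise set $u:=t$.
3. Set $t:=\frac12(l+u)$ and return to 1.

On exit put $y_{k+1}:=y(t)$ and $g_{k+1}:=g$.

The clause $l=0$ in (c) is the rule given in [13, (2.21)] and the sentence after it. It is not displayed in the listing [13, (2.17)], but the proof of [13, Prop. 2.9] depends on it. We show in §3 that it has to be part of the algorithm.

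While $l=0$, branch (d) halves $t$, and it does so only when **NS**(ii) fails. Once $l>0$, all later trial values are at least $l$ and a Null Step is excluded. Therefore

$$t_k\le t_{k-1}\quad\text{if iteration } k \text{ is a Null Step.}\tag{2.6}$$

Looking at the last halving, if there is one, we also find for every $k$ that

$$t_k\ge t_{k-1},\quad\text{or}\quad t_k\ge t/2\ \text{ for a trial value } t \text{ with } |f(x_k)-f(y(t))|>e_{k-1}.\tag{2.7}$$

LEMMA 2.1. *If $e_{k-1}>0$, then* (2.5) *makes only finitely many trials.*

*Proof* (by contradiction). In an endless loop $(0,0)\notin B_k$, so $\delta(t)>0$ for all $t>0$. If **SS**(i) fails at every trial, then $t\to0$ and $y(t)\to x_k$, so **NS**(ii) eventually holds and (c) applies. If **SS**(i) holds at every trial, then $t\to T$ and (a) eventually applies.

Otherwise $l$ and $u$ tend to a common limit $t^*>0$, and from some trial on **SS**(ii) fails at $l$ and **SS**(i) fails at $u$. With the subgradient inequality at $y(l)$, this gives

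$$f(x_k)-f(y(l))\ge-g^Td(l)>m_2\delta(l),\qquad f(x_k)-f(y(u))\le m_1\delta(u).$$

In the limit $m_2\delta(t^*)\le m_1\delta(t^*)$, which contradicts $m_1<m_2$. □

**2.3. The complete algorithm.** Fix a maximal bundle size $J_{\max}\ge3$.

**(2.8) BT-algorithm.** Start at $x_1$ with the bundle $\{(g_1,0)\}$. For $k=1,2,\dots$:

1. Run (2.5).
2. If the bundle has $J_{\max}$ cuts, keep at most $J_{\max}-2$ of them, including the most recent one with $\alpha=0$, and add $(z_k,\sigma_k)$.
3. After a Serious Step, replace each $(g,\alpha)$ by $(g,\ \alpha+f(x_{k+1})-f(x_k)-g^Td_k)$. This rewrites (2.1) as a cut at $x_{k+1}$.
4. Add the cut $(g_{k+1},\alpha(x_{k+1},y_{k+1}))$.

If $g_1=0$, the algorithm stops at once. Otherwise $e_0=e_1>0$, and every completed iteration has $e_k>0$. Thus Lemma 2.1 applies throughout. Since the cut added after a Serious Step has $\alpha=0$, the update guarantees that

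$$\text{every } B_k \text{ contains a cut of the form } (g,0),\tag{2.9}$$

$$\text{after a Null Step, } B_{k+1} \text{ contains } (z_k,\sigma_k) \text{ and } (g_{k+1},\alpha(x_k,y_{k+1})).\tag{2.10}$$

**2.4. Convergence.** Assume that (2.8) does not stop. By **SS**(i), the values $f(x_k)$ are nonincreasing.

LEMMA 2.2. *If $f(\bar x)\le f(x_k)$ for all $k$, then*

$$V_k(\bar x):=\|x_k-\bar x\|^2+\frac{2T}{m_1}\bigl(f(x_k)-f(\bar x)\bigr)$$

*is nonincreasing. In particular, $\{x_k\}$ is bounded.*

*Proof.* A Null Step leaves $V_k$ unchanged. In a Serious Step $x_{k+1}=x_k-t_kz_k$, and (2.1) gives $z_k^T(\bar x-x_k)\le\sigma_k$. Hence

$$\|x_{k+1}-\bar x\|^2-\|x_k-\bar x\|^2\le2t_k\sigma_k+t_k^2\|z_k\|^2\le2T\delta_k\le\frac{2T}{m_1}\bigl(f(x_k)-f(x_{k+1})\bigr).\qquad\square$$

LEMMA 2.3. *If $\{x_k\}$ is bounded, there is $L>0$ such that, at every trial of every iteration,*

$$\|z(t)\|\le L,\qquad \|g\|\le L\ \text{ for } g\in\partial f(y(t)),\qquad |f(x_k)-f(y(t))|\le L^2t.$$

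*Proof.* Testing (2.3) with the cut from (2.9) shows that $\|z(t)\|$ is at most the norm of a subgradient at $x_k$. By (1.2) and $t\le T$, all iterates and trial points therefore lie in one ball. Let $L$ bound the subgradients on this ball. The subgradient inequalities at $x_k$ and $y(t)$ give $|f(x_k)-f(y(t))|\le L\|d(t)\|\le L^2t$. □

PROPOSITION 2.4. *If $\{x_k\}$ is bounded, then $\inf_k e_k=0$.*

*Proof* (by contradiction). Suppose that $e_k\ge c>0$ for all $k$.

(i) By (2.7) and Lemma 2.3, $t_k\ge\min\{t_{k-1},c/(2L^2)\}$. Hence $t_k\ge\tau:=\min\{t_0,c/(2L^2)\}$. Since $\|z_k\|$ or $\sigma_k$ is at least $c/2$, we obtain

$$\delta_k\ge\gamma:=\min\{\tau c^2/4,\ c/2\}>0\quad\text{for all } k.$$

(ii) Each Serious Step thus lowers $f$ by at least $m_1\gamma$. As $f$ is bounded on $\{x_k\}$, all iterations from some $K$ on are Null Steps.

(iii) Put $D_k:=q_{t_k}(z_k,\sigma_k)\ge0$. Fix $\lambda\in(0,1]$ so small that

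$$\kappa:=\lambda(1-m_1)\gamma-2\lambda^2TL^2>0.$$

Let $k\ge K$, and write $g:=g_{k+1}$ and $\alpha:=\alpha(x_k,y_{k+1})$. By (2.2) and the failure of **SS**(i),

$$t_kg^Tz_k+\alpha=f(x_k)-f(y_{k+1})\le m_1\delta_k .$$

By (2.10), $B_{k+1}$ contains $(1-\lambda)(z_k,\sigma_k)+\lambda(g,\alpha)$. By (2.6), $q_{t_{k+1}}\le q_{t_k}$. Hence

$$\begin{aligned}
D_{k+1}&\le\tfrac{t_k}2\|z_k+\lambda(g-z_k)\|^2+\sigma_k+\lambda(\alpha-\sigma_k)\\
&=D_k+\lambda\,(t_kg^Tz_k+\alpha-\delta_k)+\tfrac{t_k}2\lambda^2\|g-z_k\|^2\ \le\ D_k-\kappa .
\end{aligned}$$

This cannot hold for all $k\ge K$, because $D_k\ge0$. □

THEOREM 2.5. *Let $f:\mathbb R^n\to\mathbb R$ be convex. Either the BT-algorithm* (2.8) *stops at a minimizer, or $f(x_k)\to\inf f\in[-\infty,\infty)$. In the second case, if $X^*\neq\emptyset$, then $x_k$ converges to a point of $X^*$.*

*Proof.* Suppose that the algorithm does not stop and that $\lim f(x_k)>\inf f$. Then there are $\bar x$ and $\eta>0$ with $f(x_k)\ge f(\bar x)+\eta$ for all $k$. Lemma 2.2 gives $R\ge1$ with $\|x_k-\bar x\|\le R$. Applying (2.1) to $(z_k,\sigma_k)$, we get

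$$\eta\le\sigma_k+z_k^T(x_k-\bar x)\le Re_k\quad\text{for all } k,$$

in contradiction to Proposition 2.4. Hence $f(x_k)\to\inf f$.

If $X^*\ne\emptyset$, then $\{x_k\}$ is bounded by Lemma 2.2. It has a cluster point $x^*$, which lies in $X^*$ by continuity. The nonincreasing sequence $V_k(x^*)$ has $0$ as a cluster point, so it tends to $0$. Thus $x_k\to x^*$. □

*Remark.* (a) With a tolerance $\varepsilon>0$, the algorithm stops as soon as $\|z(t)\|\le\varepsilon$ and $\sigma(t)\le\varepsilon$. If $X^*\ne\emptyset$, Lemma 2.2 and Proposition 2.4 show that this happens after finitely many iterations.

(b) We used (2.6) only for two consecutive Null Steps. The proof is therefore unchanged if, after a Serious Step, the next inner iteration starts at any $t\in[t_{k-1},T]$.

## 3. An example

We show that Theorem 2.5 becomes false if the clause $l=0$ is deleted from branch (c) of (2.5). Let $n=1$ and $f=\max\{f_1,\dots,f_5\}$, where

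$$f_1=-1.3x,\quad f_2=-x-0.02,\quad f_3=-0.8x-0.25,\quad f_4=-1.3,\quad f_5=5x-8.95 .$$

Take $x_1=0$, $t_0=1$, $T=3$, $\nu=0.5$, $m_1=0.95$, $m_2=0.96$, $J_{\max}=3$, and any $m_3\in(0,1)$.

Since $f(0)=0$, a cut $(g,\alpha)$ at $0$ is the affine minorant $gx-\alpha$ of $f$. Let $M$ be the maximum of the cuts in the bundle. By the remark in §2.1, $y(t)$ minimizes $M(y)+y^2/(2t)$, and $\delta(t)=-M(y(t))$. Table 3.1 lists all trials of the first four iterations. The function $f$ is differentiable at each point that occurs, so the oracle has no choice.

TABLE 3.1. *The run without the clause $l=0$.*

| $k$ | bundle | $e_{k-1}$ | $t$ | $y(t)$ | $\delta(t)$ | $f(y(t))$ | outcome |
|---|---|---|---|---|---|---|---|
| 1 | $f_1$ | 1.3 | 1 | 1.3 | 1.69 | −1.29 | Null Step, adds $f_3$ |
| 2 | $f_1,f_3$ | 1.3 | 1 | 0.8 | 0.89 | −0.82 | Null Step, adds $f_2$ |
| 3 | $f_1,f_3,f_2$ | 1.05 | 1 | 1 | 1.02 | −1.02 | branch (b) |
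| | | | 2 | 1.6 | 1.53 | −0.95 | Null Step, adds $f_5$ |
| 4 | $f_1,f_3,f_5$ | 1.05 | 2 | 1.5 | 1.45 | −1.3 | branch (d) |
| | | | 1 | 0.8 | 0.89 | −0.82 | Null Step, adds $f_2$ |

Test **SS**(i) holds only in the third row. There **SS**(ii) fails, because $g\,d(t)=-1<-m_2\delta(t)$ and $t<T-\nu$. In the fifth row **NS**(ii) fails, because $\alpha(0,y(t))=1.3>\sigma_3=0.25$ and $|f(y(t))|>e_3$. In the other four rows $|f(y(t))|\le e_{k-1}$, so **NS**(ii) holds.

For $k=2,3,4$ the cut $(z_k,\sigma_k)=(-0.8,0.25)$ is $f_3$. The resets after iterations 3 and 4 therefore leave exactly $f_1$ and $f_3$. Iteration 5 starts with the same data as iteration 3, and the run cycles. Thus $f(x_k)=0$ for all $k$, although $\min f=-1.3$.

The Null Step in the fourth row increases $t$, in violation of (2.6). With the clause $l=0$ in force, iteration 3 instead continues with $t=1.5$ and ends with a Serious Step to $x_4=1.2$.
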